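# The learning exponent of coefficient-based regularized regression as a function of $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient-based regression can be run with any $\ell^q$-regularizer, $1\le q\le2$. We fix the distribution, tune the regularization parameter optimally for each $q$, and ask which functions of $q$ occur as the exponent $\theta_q$ of the learning rate. For the Brownian bridge kernel and targets with square integrable second derivative, we answer this completely up to the level $\theta_q=6/7$. First, $\theta_q$ is determined by the Sobolev regularity of a signed power of $f_\rho''$. Second, the possible graphs of $1/\theta_q$ are exactly the convex ones obeying two explicit slope bounds. Finally, every $q\in[1,2]$ is the unique best choice for some distribution.

*Keywords:* Coefficient-based regularization; $\ell^q$-regularizer; Nonlinear source condition; Converse theorem; Learning rates

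## 1. Introduction

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2=L^2_{\rho_X}$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H_K$, and integral operator $L_Kg=\int K_x\,g(x)\,d\rho_X$. Given an independent sample $z=\{(x_i,y_i)\}_{i=1}^m$, the coefficient-based scheme returns $f_{z,\eta}=\sum_i\alpha_iK_{x_i}$, where $\alpha$ minimizes

$$\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^m\alpha_iK(x_i,x_j)-y_j\Big)^2+\eta\sum_{i=1}^m|\alpha_i|^q .\tag{1.1}$$

The output is then truncated to $[-M,M]$ by the projection operator $\pi_M$.

Feng and Lv [1], extending [2], gave a single error analysis for all $1\le q\le2$. Sharper rates were later found for $q=1$ [3] and $q=2$ [4,5]. For certain kernels, the worst-case rates over smoothness classes are essentially independent of $q$ [6,7]. These results do not say what the intermediate values of $q$ are good for. *On one fixed problem, what can the learning rate look like as a function of $q$? Can it peak at $q=3/2$?*

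**Definition 1.** The learning exponent $\theta_q$ of $\rho$ is the supremum of all $\theta$ such that

$$\operatorname{Prob}\Big\{\inf_{\eta>0}\|\pi_M(f_{z,\eta})-f_\rho\|_\rho^2<m^{-\theta}\Big\}\to1\qquad(m\to\infty).$$

The infimum covers every data-driven choice of $\eta$. We study $\theta_q$ in the following classical setting.

**Assumption 1.** $X=[0,1]$, $K(x,x')=\min(x,x')-xx'$, $\rho_X$ is Lebesgue measure, $\operatorname{Var}(y|x)\ge\sigma^2>0$, and $f_\rho=L_Kg$ with $0\ne g\in L^1$.

The last condition says that $-f_\rho''=g$ and $f_\rho(0)=f_\rho(1)=0$. The following consequence of our main result answers the question.

**Theorem 1.**

(a) *The functions $\Theta(q)=\max\{1/\theta_q,\,7/6\}$, $1<q\le2$, that arise under Assumption 1 with $g\in L^2$ are exactly the continuous convex functions $\Theta:(1,2]\to[7/6,5/4]$ such that, wherever $\Theta'$ exists,*

$$\frac{4\Theta(q)-5}{4q}\le\Theta'(q)\le\frac{(5\Theta(q)-6)_+}{5q-2}.$$

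(b) *For every $q_0\in[1,2]$ there is a distribution satisfying Assumption 1 with $\theta_{q_0}>\theta_q$ for all $q\in[1,2]\setminus\{q_0\}$.*

The main result, Theorem 2, computes the exponent from the target. For $1<q\le2$ and $0<r<1/2$, the condition

$$|g|^{\omega}\operatorname{sgn}g\in L_K^r(L^2),\qquad \omega=1-\tfrac12(2-q)(1+r),\tag{1.2}$$

is sufficient for $\theta_q\ge\frac{4+4r}{5+4r}$ and necessary for $\theta_q>\frac{4+4r}{5+4r}$. For example, $f_\rho(x)=2^{-5/3}-|x-\frac12|^{5/3}$ has $\theta_1=4/5$ and $\theta_q=52/(62+q)$ for $q>1$. On this target every intermediate $q$ beats both endpoints.

Section 2 contains the error analysis. Section 3 proves the two theorems, and Section 4 compares them with earlier work.

## 2. Error analysis

Write $a^{[s]}=|a|^s\operatorname{sgn}a$ and $\phi(a)=a^{[q-1]}$. Let $\rho_m$ be the empirical measure of the $x_i$. We use $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for $L^2(\rho_m)$, and $\|\cdot\|_{1,m}$ for $L^1(\rho_m)$. Put

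$$L_mu=\frac1m\sum_iu_iK_{x_i},\quad u=m\alpha,\quad\gamma=\tfrac q2\eta m^{1-q},\quad\varepsilon_i=y_i-f_\rho(x_i),\quad e=f_\rho-f_{z,\eta}.$$

Then $u$ minimizes $\frac12\|L_mu-y\|_m^2+\frac\gamma q\||u|^q\|_{1,m}$, so

$$V(x_i)=\gamma\phi(u_i),\qquad\text{where }V=L_m(\varepsilon+e).\tag{2.1}$$

For $q=1$, $\phi(0)$ stands for some number in $[-1,1]$. For $q>1$ we use the elementary bound

$$|\phi(a)-\phi(a')|\le2\min\{|a-a'|^{q-1},\ |a'|^{q-2}|a-a'|\}.\tag{2.2}$$

Constants $C,c>0$ may depend on $\rho,K,q$ and on fixed exponents. We write $A\preceq B$ for $A\le C(\log m)^CB$.

### 2.1. Error decomposition

Here $K$ is any Mercer kernel as in Section 1, $1<q\le2$, and $f_\rho=L_Kg$ with $g\in L^2$. Define

$$\Psi(g,a)=|g|^{2-q}a^2+|a|^{q/(q-1)},\qquad \mathcal D_q(\gamma)=\inf_{w\in L^2}\Big\{\gamma^2\|w\|_\rho^2+\gamma\int\Psi\big(g,\phi(g)-L_Kw\big)\,d\rho_X\Big\}.$$

Taking $w=0$ shows that $\mathcal D_q(\gamma)\le C\gamma$.

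**Proposition 1.** *Let $w\in L^2$ and let $P$ be an orthogonal projection on $\mathbb R^m$. Put $a_1=\gamma^{-1}L_m(I-P)\varepsilon$, $a_2=(L_m-L_K)w$, $a_3=L_Kw-\phi(g)$ and $\Delta=(L_K-L_m)g$. Then*

$$\|e\|_m^2+\gamma\langle\phi(u)-\phi(g),u-g\rangle_m\le C(\mathcal S+\mathcal H+\mathcal A),$$

*where the sample, hypothesis and approximation errors are*

$$\mathcal S=\|P\varepsilon\|_m^2+\gamma\|\Psi(g,a_1)\|_{1,m},\quad \mathcal H=\|\Delta\|_m^2+\gamma\|\Psi(g,a_2)\|_{1,m},\quad \mathcal A=\gamma^2\|w\|_m^2+\gamma\|\Psi(g,a_3)\|_{1,m}.$$

**Proof.** At the sample points let $d=u-g$ and $Q=(\phi(u)-\phi(g))d$. Then $Q\ge(q-1)(|g|+|d|)^{q-2}d^2$. Apply Young's inequality with exponent $2$ where $|d|\le|g|$ and with exponent $q$ elsewhere. This gives $|ad|\le Q/6+C\Psi(g,a)$ for every real $a$.

Since $e=\Delta-L_md$, pairing (2.1) with $d$ yields

$$\gamma\|Q\|_{1,m}+\|L_md\|_m^2=\langle P\varepsilon+\Delta-\gamma w,L_md\rangle_m+\gamma\langle a_1+a_2+a_3,d\rangle_m .$$

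Use the Cauchy–Schwarz inequality on the first term and the preceding bound on the second. ∎

### 2.2. Estimating sample and hypothesis error

We use the capacity condition of [1].

**Assumption 2.** For some $0<p<2$, the unit ball of $\mathcal H_K$ has $\delta$-covering number at most $\exp(C\delta^{-p})$ in $L^2$ of every empirical measure, for all $\delta>0$.

Under Assumption 1, $\mathcal H_K=H_0^1(0,1)$ and this holds with $p=1$ [8].

**Lemma 1.** *Under Assumption 2, for each $\gamma>0$ there is a projection $P$, depending only on $\gamma$ and the $x_i$, with $\operatorname{rank}P\le C\gamma^{-p/4}$ and $\max_j\|(I-P)K_{x_j}\|_m^2\le C\gamma^{1-p/4}$.*

**Proof.** For a probability vector $\mu$, let $T_\mu=\sum_j\mu_jK_{x_j}\otimes K_{x_j}$, acting on the span of the $K_{x_j}$. Suppose $T_\mu$ has $n$ eigenvalues above $\lambda$. Then the unit ball of $\mathcal H_K$, viewed in $L^2(\mu)$, contains an $n$-dimensional ball of radius $\sqrt\lambda$. Comparing volumes gives $n\le C\lambda^{-p/2}$, first for rational $\mu$ and then for all $\mu$ by continuity. Since $p<2$, it follows that $\operatorname{tr}T_\mu(T_\mu+\lambda)^{-1}\le C\lambda^{-p/2}$.

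Take $\lambda=\sqrt\gamma$. Following Kiefer and Wolfowitz [9], let $\mu$ maximize $\log\det(T_\mu+\lambda)$. Differentiating towards the $j$th vertex of the simplex gives

$$\langle K_{x_j},(T_\mu+\lambda)^{-1}K_{x_j}\rangle_K\le\operatorname{tr}T_\mu(T_\mu+\lambda)^{-1}\le C\lambda^{-p/2}.$$

Let $W$ be spanned by the eigenvectors of $T_\mu$ and of $T_{\rho_m}$ with eigenvalues above $\lambda$. The component $f$ of $K_{x_j}$ orthogonal to $W$ satisfies $\|f\|_m^2\le\lambda\|f\|_K^2\le C\lambda^{2-p/2}$. Let $P$ project onto the restrictions of $W$ to the sample. ∎

Since $a_1(x_j)=\gamma^{-1}\langle\varepsilon,(I-P)K_{x_j}\rangle_m$, Hoeffding's inequality shows that, given the $x_i$,

$$a_1(x_j)\text{ is sub-Gaussian with variance parameter }C\gamma^{-1-p/4}/m.\tag{2.3}$$

We also use [10, Lemma 3.6]. If $\lambda=\frac9m\log\frac m\delta\le\|L_K\|$, then with confidence $1-\delta$,

$$\|f\|_\rho^2\le2\|f\|_m^2+\lambda\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.\tag{2.4}$$

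**Proposition 2.** *Let Assumption 2 hold, $1<q\le2$, and $f_\rho=L_Kg$ with $g\in L^2$. For deterministic $\gamma\in[m^{-4/(4+p)},1]$,*

$$\|f_{z,\eta}-f_\rho\|_\rho^2=O_P\Big(\mathcal D_q(\gamma)+\frac{\gamma^{-p/4}+\log m}{m}\Big).$$

**Proof.** Take $P$ from Lemma 1, and let $w$ attain $\mathcal D_q(\gamma)$ within $1/m$. Then $\mathbb E\mathcal A\le\mathcal D_q(\gamma)+1/m$ and $\|w\|_\rho^2\le C/\gamma\le Cm$. The parameter in (2.3) is bounded and $q/(q-1)\ge2$, so $\mathbb E\mathcal S\le C\gamma^{-p/4}/m$.

Next, $\mathbb E\|\Delta\|_K^2\le C/m$ and $\mathbb E\|a_2\|_K^2\le\|w\|_\rho^2/m\le C$. As $\|\cdot\|_\infty\le\|\cdot\|_K$ and $1/m\le\gamma$, this gives $\mathcal H=O_P(1/m+\gamma^2\|w\|_\rho^2)$.

The bound in Proposition 1 is therefore $O_P(\mathcal D_q(\gamma)+\gamma^{-p/4}/m)$, which is also $O_P(\gamma)$. Since $|d|^q\le|g|^q+CQ$, we get $\|e\|_K\le\|\Delta\|_K+\|d\|_{1,m}=O_P(1)$. Now apply (2.4). ∎

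**Proposition 3.** *Under Assumption 1, $\theta_1\ge4/5$.*

**Proof.** Let $L_mu^0$ be the piecewise linear interpolant of $f_\rho$ at $0$, $1$ and the $x_i$. Its slope has total variation $\|u^0\|_{1,m}\le\|g\|_{L^1}$. Take $\gamma=m^{-\theta}$ with $0<\theta<4/5$. Comparing the objective at $u$ and at $u^0$ gives

$$\tfrac12\|e\|_m^2+\gamma\|u\|_{1,m}\le\gamma\|u^0\|_{1,m}+\|P\varepsilon\|_m\|e\|_m+\gamma\max_j|a_1(x_j)|\,\|u-u^0\|_{1,m}.$$

By (2.3), the maximum is at most $1/2$ with probability tending to one. Hence $\|e\|_m^2=O_P(\gamma)$ and $\|u\|_{1,m}=O_P(1)$, and (2.4) finishes the proof. ∎

### 2.3. Estimating approximation error

Assumption 1 is in force from now on. Extend functions on $[0,1]$ oddly to the circle $\mathbb T=\mathbb R/2\mathbb Z$. The eigenfunctions of $L_K$ are $\sin k\pi x$, with eigenvalues $(k\pi)^{-2}$. So for $0<r<1/2$, a function $F\in L^2$ lies in $L_K^r(L^2)$ exactly when it lies in $H^{2r}(\mathbb T)$. This means $[F]_{\mathbb T}<\infty$, where

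$$[F]_I^2=\iint_{I\times I}\frac{(F(x)-F(x'))^2}{|x-x'|^{1+4r}}\,dx\,dx' .$$

The number $\omega$ in (1.2) satisfies $\omega\ge\max\{q-1,1/4\}$ and $q-2\omega=(2-q)r$.

**Proposition 4.** *If $g\in L^2$ satisfies (1.2), then $\mathcal D_q(\gamma)\le C\gamma^{1+r}\log(1/\gamma)$ for small $\gamma$.*

**Proof.** For $q=2$, let $L_Kw$ be the sine series of $g$ truncated at frequency $\gamma^{-1/4}$. For $q<2$ we smooth at a scale that depends on the local size of $g$.

Let $G(x,h)^q$ be the mean of $|g|^q$ over $[x-h,x+h]$, and define $h(x)$ by $h^4G(x,h)^{2-q}=\gamma$. The left side increases when the interval is enlarged, so $h(\cdot)$ is $1$-Lipschitz. For small $\gamma$ we have $c\gamma^{1/3}\le h(x)<1$.

Choose a maximal family of disjoint arcs with centers $t_k$ and radii $h_k/20$, where $h_k=h(t_k)$. By the Lipschitz property, the concentric arcs of radii $h_k/8$ cover $\mathbb T$, and those of radii $h_k/4$ have bounded overlap. Take a smooth partition of unity $\{\zeta_k\}$ subordinate to the latter, with $|\zeta_k''|\le Ch_k^{-2}$. The arcs $I_k=[t_k-h_k,t_k+h_k]$ have bounded overlap within each dyadic range of lengths. Their total overlap is thus at most $C\log(1/\gamma)$.

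Put $F=g^{[\omega]}$, $G_k=G(t_k,h_k)$ and $s=q/\omega\ge2$. Let $c_k$ be the mean of $F$ on $I_k$, and let $D_k^s$ be the mean of $|F-c_k|^s$ there. Set $v_k=c_k^{[(q-1)/\omega]}$. We claim that

$$\frac1{|I_k|}\int_{I_k}\Big(\Psi(g,\phi(g)-v_k)+G_k^{2-q}(\phi(g)-v_k)^2\Big)\le CG_k^{q-2\omega}D_k^2.\tag{2.5}$$

By homogeneity assume $G_k=1$, so that $|c_k|\le1$. The integrand is at most $C(1+|F|^s)$, which settles the case $D_k\ge1/2$. If $D_k<1/2$, then $|c_k|\ge1/2$. The integrand is then at most $C|F-c_k|^2$ where $|F-c_k|\le1/4$, and at most $C|F-c_k|^s$ elsewhere. This proves (2.5).

Since $1/2-1/s=(2-q)r/(2q)<2r$, the fractional Sobolev–Poincaré inequality gives $D_k^2\le Ch_k^{4r-1}[F]_{I_k}^2$. Let $v=\sum_k\zeta_kv_k$, and note that $v''=\sum_k\zeta_k''\,(v_k-\phi(g))$. Using convexity of $\Psi(g,\cdot)$, the identity $\gamma h_k^{-4}=G_k^{2-q}$, and (2.5),

$$\gamma^2\!\int(v'')^2+\gamma\!\int\Psi(g,\phi(g)-v)\le C\gamma\sum_k(h_k^4G_k^{2-q})^r[F]_{I_k}^2\le C\gamma^{1+r}\log(1/\gamma).$$

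By convexity, replacing $v$ by its odd part does not increase the left side. For odd $v$ we have $v=L_K(-v'')$, which completes the proof. ∎

### 2.4. Local estimates

We turn to lower bounds on the error. With probability tending to one, the following hold.

**(E1)** The gaps between consecutive points of $\{0,x_1,\dots,x_m,1\}$ are $\preceq1/m$, and the sum of their reciprocals is $\preceq m^2$.

**(E2)** Every interval $I$ satisfies $|\rho_m(I)-|I||+|\langle\varepsilon,1_I\rangle_m|\preceq\sqrt{|I|/m}+1/m$.

Indeed, (E2) follows from Bernstein's inequality for intervals with endpoints in $m^{-1}\mathbb Z$, and it implies the bound on the gaps. Each gap has density at most $m$. So with probability tending to one all gaps exceed $m^{-3}$, and the reciprocals of such gaps have expected sum $O(m^2\log m)$.

We also need a lower bound on the noise.

**(E3)** Let $mh\to\infty$, and take any finite deterministic family of functions with $\|\psi\|_\infty\le C$ and $\|\psi\|_\rho^2\ge ch$. With probability tending to one, at least half of them satisfy $|\langle\varepsilon,\psi\rangle_m|\ge\sqrt{h/m}/\log m$.

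By the Berry–Esseen theorem each $\psi$ fails with probability $o(1)$, uniformly. Markov's inequality then gives (E3).

Fix $0\le\chi\in C_c^\infty(0,1)$, symmetric about $1/2$, with integral one. For $J=[a,a+h]$ put

$$\chi_J(x)=h^{-1}\chi\big((x-a)/h\big),\qquad g_J=\int g\chi_J,\qquad\mu(J)=\int_Je^2\,(dx+d\rho_m).$$

As distributions, $e''=u\rho_m-g$ and $-V''=(\varepsilon+e)\rho_m$. Hence, on (E2), intervals $J\subset[0,1]$ with $|J|\ge m^{-1/3}$ satisfy

$$|\langle u,\chi_J\rangle_m-g_J|\le C|J|^{-5/2}\mu(J)^{1/2},\tag{2.6}$$

$$\operatorname{osc}_JV'\preceq|J|^{1/2}\big(\mu(J)+1/m\big)^{1/2}.\tag{2.7}$$

If $\psi$ is monotone on $J$ and $|\psi|\le C$ there, integration by parts also gives

$$\Big|\int\psi\chi_J\,(d\rho_m-dx)\Big|\preceq(m|J|)^{-1/2}.\tag{2.8}$$

Call $\eta$ *$\theta$-good* if $\|\pi_M(f_{z,\eta})-f_\rho\|_\rho^2\le m^{-\theta}$. We first remove the projection.

**Lemma 2.** *Let $1\le q\le2$ and $3/4\le\theta\le1$. With probability tending to one, every $\theta$-good $\eta$ has $\mu(X)\preceq m^{-\theta}$.*

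**Proof.** Since $f_\rho^2\le M^2-\sigma^2$, we have $\min(|e|,1)\le C|\pi_M(f_{z,\eta})-f_\rho|$. Let $\Delta_i$ be the length of the gap to the right of $x_i$. On this gap $f_{z,\eta}$ is affine and $f_\rho$ is Lipschitz, so $|e|\ge|e(x_i)|/4-C\Delta_i$ on at least half of it. Therefore $\sum_i\Delta_i\min(e(x_i)^2,1)\le Cm^{-3/4}$. By Cauchy–Schwarz and (E1), $\|\min(|e|,1)\|_{1,m}\preceq m^{-3/8}$.

By (2.1), the sequences $|u_i|$ and $|V(x_i)|$ are similarly ordered. Chebyshev's sum inequality gives

$$\|u\|_{1,m}\|V\|_{1,m}\le\langle u,V\rangle_m=\langle f_\rho-e,\varepsilon+e\rangle_m\le|\langle f_\rho,\varepsilon\rangle_m|+3M\|e\|_{1,m}-\|e\|_m^2 .$$

Now $(3M+1)|e|\le e^2+C\min(|e|,1)$, and (E2) gives $|\langle f_\rho,\varepsilon\rangle_m|\preceq m^{-1/2}$. Thus

$$\|e\|_{1,m}+\|u\|_{1,m}\|V\|_{1,m}\preceq m^{-3/8}.\tag{2.9}$$

Let $n=\lceil m^{1/4}\log^Am\rceil$ and $\psi=\sum_{k=0}^{n-1}\pm\chi(nx-k)$. Choose each sign so that its term has nonnegative inner product with $\varepsilon$. For a large constant $A$, (E3) and (2.9) give

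$$m^{-3/8}\le\langle\varepsilon+e,\psi\rangle_m=-\int V\psi''\preceq n^2\|V\|_{1,m}.$$

The last step uses (E1) and the piecewise linearity of $V$. By (2.9), $\|u\|_{1,m}\preceq m^{1/2}$, so $e$ has Lipschitz constant $\preceq m^{1/2}$.

If $|f_{z,\eta}|>M$ somewhere, the squared error of the projected function would be at least $m^{-1/2-o(1)}$, which is excluded. Hence $\|e\|_\rho^2\le m^{-\theta}$. Finally, split $[0,1]$ into $m$ equal intervals. Each contains $\preceq1$ sample points, so the Lipschitz bound gives $\|e\|_m^2\preceq\|e\|_\rho^2+1/m$. ∎

For $q>1$, the continuous function $U=\phi^{-1}(V/\gamma)$ satisfies $U(x_i)=u_i$. The next result says that a small parameter overfits, however rough $g$ is.

**Proposition 5.** *Let $3/4<\theta'<\theta<1$. If $q>1$, then with probability tending to one every $\theta$-good $\eta$ has $\gamma>m^{-4(1-\theta')}$. If $q=1$ and $\theta'\ge4/5$, then with probability tending to one no $\eta$ is $\theta$-good.*

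**Proof.** Put $h=m^{\theta'-1}$, $\tau=m^{-(\theta-\theta')/10}$ and $\zeta=h^{3/2}m^{-1/2}$. In a cell $I=[a,a+h]$ consider four windows $J_k=[t_k,t_k+\tau h]$, where $t_k=a+(k-1)h/4$.

As functions of $a$, the means $g_{J_k}$ converge to $g$ in $L^1$. After changing the sign of $y$ if necessary, we can therefore fix at least $c/h$ disjoint cells in which all four means lie in $[c,C]$. Let $\eta$ be $\theta$-good. By Lemma 2, more than half of these cells have $\mu(I)\preceq\tau^{10}/m$. Call such cells quiet.

Suppose $q>1$ and $\gamma\le h^4$. For each slope $\lambda$ there is a unique $c_k(\lambda)$, continuous in $\lambda$, with $\int\phi^{-1}(\lambda x+c_k)\chi_{J_k}=g_{J_k}$. Since $\lambda x+c_k=\phi(g_{J_k})$ somewhere in $J_k$, the difference $c_1-c_4$ changes sign on $[-C/h,C/h]$. At one of its zeros put

$$\ell(x)=\lambda x+c_1,\qquad\beta_k=c_k-c_1,\qquad\tilde g_k=\phi^{-1}(\ell+\beta_k).$$

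These objects are deterministic, and $\beta_1=\beta_4=0$. On $J_k$, the function $\tilde g_k$ is monotone and lies between two positive constants.

In a quiet cell, (2.6) and (2.8) give $\langle1,\chi_{J_k}\rangle_m\ge1/2$ and

$$|\langle U-\tilde g_k,\chi_{J_k}\rangle_m|\preceq(\tau h)^{-5/2}\tau^5m^{-1/2}+(m\tau h)^{-1/2}\preceq\tau h^{-4}\zeta .$$

By the intermediate value theorem, $|U-\tilde g_k|$ obeys the same bound at some $\xi_k\in J_k$. Then (2.2) gives

$$|V(\xi_k)-\gamma\ell(\xi_k)-\gamma\beta_k|\preceq\tau\zeta,\qquad k=1,\dots,4.\tag{2.10}$$

Suppose instead that $q=1$ and $\theta'\ge4/5$. Then $h^{-4}\zeta\le1$, so (2.6) gives $\langle u,\chi_{J_k}\rangle_m>0$ in a quiet cell. Hence $V(\xi_k)=\gamma$ at some sample point $\xi_k\in J_k$. So (2.10) holds for every $\gamma$, with $\ell=1$ and $\beta_k=0$.

In both cases, (2.7) and the instances $k=1,4$ of (2.10) show that $|(V-\gamma\ell)'|\preceq\zeta/h$ on $I$. So (2.10) remains true with $t_k$ in place of $\xi_k$.

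Choose a deterministic unit vector $b\in\mathbb R^4$ orthogonal to $(1,1,1,1)$, $(t_k)$ and $(\beta_k)$. The function

$$\psi=h^{-1}\sum_kb_kK_{t_k}=-h^{-1}\sum_kb_k(\,\cdot-t_k)_+$$

is supported in $I$, is bounded by $2$, and has $\|\psi\|_\rho^2\ge ch$. Moreover $h|\langle\varepsilon+e,\psi\rangle_m|=|\sum_kb_kV(t_k)|\preceq\tau\zeta$. Since $|\langle e,\psi\rangle_m|\le C\sqrt{h\mu(I)}$, every quiet cell has $|\langle\varepsilon,\psi\rangle_m|\preceq\tau\sqrt{h/m}$. This contradicts (E3). ∎

## 3. Deriving learning rates

We first turn a fast learning rate into a deterministic statement about $g$.

**Lemma 3.** *Let $q>1$, $\nu\ge3/4$ and $\theta_q>4\nu/(4\nu+1)$. There is $\kappa>0$ with the following property. For every small $t>0$ there are a function $U_t$ on $\mathbb T$ and numbers $E_t(I)$, nondecreasing in $I$, such that for arcs with $t^{1/3+\kappa}\le|I|\le1$:*

(i) *on $I$, $\phi(U_t)$ is within $t^{-1}|I|^{3/2}E_t(I)$ of an affine function;*

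(ii) *if $I$ has no integer in its interior, then $|U_t(\xi)-g_I|\le|I|^{-5/2}E_t(I)$ for some $\xi\in I$;*

(iii) *any $N$ such arcs covering no point more than $k$ times satisfy $\sum E_t(I)^2\le t^{\nu+\kappa}(k+Nt^{1/4})$.*

**Proof.** Choose $\nu'>\nu$ and $\theta$ with $\theta':=4\nu'/(4\nu'+1)<\theta<\min(\theta_q,1)$. Put $\kappa=(\nu'-\nu)/4$ and $m=\lfloor t^{-\nu'-1/4}\rfloor$. For small $t$ we have $t^{1/3+\kappa}\ge m^{-1/3}$. By Lemma 2 and Proposition 5, some sample satisfying (E2) admits a parameter with $\gamma\ge t$ and $\mu(X)\le t^{\nu'}$.

Fix this sample and parameter. Let $U_t$ be the odd extension of $U$, extend $\mu$ evenly, and put $E_t(I)^2=(\mu(I)+1/m)\log^Am$ with $A$ large. The odd extension of $V$ has no kinks at the integers, so (i) follows from (2.7).

The function $U$ takes the value $\langle u,\chi_I\rangle_m/\langle1,\chi_I\rangle_m$ somewhere in $I$. So (ii) follows from (2.6), (2.8) and $|g_I|\le C/|I|$. Part (iii) follows by summation. ∎

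**Theorem 2.** *Under Assumption 1, $\theta_1=4/5$. Suppose also that $g\in L^2$ and $1<q\le2$. Then $\theta_q\ge4/5$, and for $0<r<1/2$ the following hold.*

(a) *If (1.2) holds and $\eta=m^{q-1-4/(5+4r)}$, then*

$$\|\pi_M(f_{z,\eta})-f_\rho\|_\rho^2=O_P\big(m^{-\frac{4+4r}{5+4r}}\log m\big).$$

(b) *If $\theta_q>\frac{4+4r}{5+4r}$, then (1.2) holds.*

*Consequently, if $r_q$ is the supremum of the $r\in(0,1/2)$ satisfying (1.2), with $\sup\emptyset=0$, then*

$$\min\Big\{\theta_q,\frac67\Big\}=\frac{4+4r_q}{5+4r_q}.$$

**Proof.** Propositions 3 and 5 give $\theta_1=4/5$. Proposition 2 with $p=1$ and $\gamma=m^{-4/5}$ gives $\theta_q\ge4/5$. Propositions 2 and 4 give (a). To prove (b), apply Lemma 3 with $\nu=1+r$.

Fix an integer $b\ge24$, to be chosen later. Below, only constants written $C_b$ depend on $b$. Consider the $b$-adic arcs of $\mathbb T$, those of level $j$ having length $h=b^{-j}$. For such an arc $I$, let $I^*$ be the union of $I$ and its two neighbors $I_\pm$. Let $\mathcal W(I)$ consist of the arcs of level $j$ or $j+1$ contained in $I^*$. Define

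$$o(I)=\max_{J,J'\in\mathcal W(I)}\big|g_J^{[\omega]}-g_{J'}^{[\omega]}\big|,\qquad S_j=h\sum_{I\text{ of level }j}o(I)^2 .$$

*Step 1: oscillations contract.* Let $I'$ be a child of $I$, and let $G$ be the largest $|g_J|$ over $J\in\mathcal W(I)\cup\mathcal W(I')$. If $G=0$ then $o(I')=0$, so assume $G>0$. Let $t$ be the power of two with $t\le G^{2-q}h^4<2t$. Since $G\le C_b/h$, we have $t\le C_bh^3$. For large $j$, Lemma 3 therefore applies to all these arcs. We claim that

$$o(I')\le Cb^{-1}o(I)+C_bG^{\omega-1}h^{-5/2}E_t(I^*).\tag{3.1}$$

Put $p_J=\phi(g_J/G)\in[-1,1]$ and $\delta=C_bh^{-5/2}E_t(I^*)/G$. Lemma 3 gives an affine function $\ell$ and points $\xi_J\in J$ with

$$|\phi(U_t/G)-\ell|\le\delta\ \text{ on }I^*,\qquad|U_t(\xi_J)-g_J|\le G\delta .$$

By (2.2), $\delta_1:=\max_J|p_J-\ell(\xi_J)|\le\delta+2\delta^{q-1}$. If $\delta_1>1/b$, then $\delta\ge1/C_b$, and (3.1) follows from $o(I')\le2G^\omega$. So assume $\delta_1\le1/b$.

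Write $D=|p_{I_+}-p_{I_-}|$. Then $h|\ell'|\le D+2\delta_1$. The map $p\mapsto p^{[\omega/(q-1)]}$ is Lipschitz on $[-1,1]$, and $(I')^*$ has length $3h/b$. Hence

$$o(I')\le CG^\omega(D/b+\delta_1).$$

If $D>1/20$, then $o(I)\ge cG^\omega$, and (3.1) follows. If $D\le1/20$, all the $p_J$ are within $3D+8\delta_1\le1/2$ of each other. One of them has modulus one, so they share a sign and have modulus at least $1/2$. Then $G^\omega D\le Co(I)$, and the second bound in (2.2) gives $\delta_1\le C\delta$. This proves (3.1).

*Step 2: summation.* Square (3.1) and sum, using $G^{2\omega-2}\le(h^4/t)^\nu$:

$$S_{j+1}\le Cb^{-2}S_j+C_bh^{4r}\sum_{I'}t^{-\nu}E_t(I^*)^2 .$$

Here $t$ depends on $I'$. We have $t^{1/4}\le h(1+G)$ and $\sum_{I'}h(1+G)\le C_b(1+\|g\|_{L^1})$. So each value of $t$ occurs at most $C_bt^{-1/4}$ times. By Lemma 3(iii), that value contributes at most $C_bt^\kappa$ to the last sum. Summing over dyadic $t\le C_bh^3$ gives

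$$S_{j+1}\le Cb^{-2}S_j+C_bb^{-j(4r+3\kappa)}.$$

Choose $s\in(2r,1)$ with $2s\le4r+3\kappa$, and then $b$ with $Cb^{-2}\le\frac12b^{-2s}$. By induction, $S_j\le C_bb^{-2js}$.

*Step 3: regularity.* Let $F_j$ equal $g_I^{[\omega]}$ on each arc $I$ of level $j$. By Lebesgue's differentiation theorem, $F_j\to F=g^{[\omega]}$ almost everywhere. In $L^2(\mathbb T)$ we have $\|F_{j+1}-F_j\|^2\le S_j$, and $\|F_j(\cdot+a)-F_j\|^2\le S_j$ for $|a|\le b^{-j}$. Hence $\|F(\cdot+a)-F\|\le C_b|a|^s$. Since $s>2r$, we conclude that $[F]_{\mathbb T}<\infty$. ∎

**Proof of Theorem 1.** By Theorem 2, $\Theta=1+\Lambda/4$, where $\Lambda(q)=1/(1+r_q)\in[2/3,1]$. The slope bounds become

$$-\frac{1-\Lambda(q)}q\le\Lambda'(q)\le\frac{(\Lambda(q)-4/5)_+}{q-2/5}.\tag{3.2}$$

Write $\nu=1+r$. We shall use the lines $\ell_{a,c}$ and an identity for them:

$$\ell_{a,c}(q)=\frac{4+(2-q)a}{4+2a+c},\qquad 2a\omega+c-4r=(4+2a+c)\big(1-\nu\ell_{a,c}(q)\big).\tag{3.3}$$

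*Necessity in (a).* For $x,x'\in\mathbb T$ put $G=|g(x)|+|g(x')|$ and $h=|x-x'|$. The squared difference of $g^{[\omega]}$ at $x$ and $x'$ is comparable to $(g(x)-g(x'))^2G^{2\omega-2}$. So (1.2) is equivalent to finiteness of

$$\mathcal J(q,\nu)=\iint_{G>0}(G^{2-q}h^4)^{-\nu}\,(g(x)-g(x'))^2h^3\,dx\,dx' .$$

This integral makes sense for $0\le q\le2$ and $\nu>0$, and it is finite for $\nu<1$. Its finiteness says that $(G^{2-q}h^4)^{-1}$ belongs to $L^\nu$ of a fixed finite measure. By Hölder's inequality, the set of $(q,1/\nu)$ for which this holds is convex. Thus

$$\Lambda(q)=\max\big\{2/3,\ \inf\{1/\nu:\mathcal J(q,\nu)<\infty\}\big\}$$

extends to a convex function on $[0,2]$ with $\Lambda(0)\le1$. This gives convexity and the left inequality in (3.2).

For the right inequality, and for continuity at $2$, it suffices to show that

$$\Lambda(\tilde q)\le\Lambda(q)+(\tilde q-q)\frac{(\Lambda(q)-4/5)_+}{q-2/5},\qquad1<q<\tilde q\le2.\tag{3.4}$$

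This is trivial if $\Lambda(q)=1$. If $\Lambda(q)<4/5$, then (1.2) holds with some $2r>1/2$, so $g$ is bounded. Then $\mathcal J(\tilde q,\nu)\le C\mathcal J(q,\nu)$, which gives (3.4).

In the remaining case take $\Lambda(q)<1/\nu<1$ and put $a=(4r-1)/(2\omega)<0$. The Sobolev embedding $H^{2r}\subset L^{2/(1-4r)}$ gives $\int|g|^{1/|a|}<\infty$. By (3.3), $\ell_{a,1}$ passes through $(2/5,4/5)$ and $(q,1/\nu)$. Put $1/\tilde\nu=\ell_{a,1}(\tilde q)$. We show that $\Lambda(\tilde q)\le1/\tilde\nu$, for which we may assume $\tilde\nu>1$.

The numbers $\tilde r,\tilde\omega$ belonging to $(\tilde q,\tilde\nu)$ satisfy $\tilde\omega\ge\omega$ and $4\tilde r=2a\tilde\omega+1$. The ratio of the integrands of $\mathcal J(\tilde q,\tilde\nu)$ and $\mathcal J(q,\nu)$ is $(Gh^{-a})^{2(\tilde\omega-\omega)}$, which is at most one where $G\le h^a$. Where $G>h^a$, we may assume by symmetry that $|g(x)|\ge G/2$. Integration in $x'$ bounds this part by

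$$C\int|g|^{2\tilde\omega-4\tilde r/a}=C\int|g|^{1/|a|}<\infty .$$

So $\mathcal J(\tilde q,\tilde\nu)<\infty$. Letting $1/\nu$ decrease to $\Lambda(q)$ proves (3.4).

*Sufficiency in (a).* Let $\Lambda:(1,2]\to[2/3,1]$ be continuous, convex and satisfy (3.2). It is the supremum of countably many tangent lines $\ell$. Each has $\ell(0)\le1$ and $1/3\le\ell(2)\le1$, and $\ell(2/5)\ge4/5$ whenever $\ell'>0$.

Replace $\ell$ by the lines $\ell-\delta(1+q)$ if $\ell'\le0$, and by $(1-\delta)\ell+4\delta/5$ otherwise, for small rational $\delta>0$. The supremum is unchanged. Each new line $\ell$ equals $\ell_{a,c}$ with $a=-4\ell'/\ell(2)$ and $c=4(1-\ell(0))/\ell(2)$. These parameters satisfy

$$c>0,\qquad2a+c>0,\qquad\text{and either }a>0\text{ or }c\le1 .$$

List the new lines as $\ell_1,\ell_2,\dots$, each one infinitely often.

Let $T(x)=\min\{1,3x,3-3x\}_+^4$. Given $\ell_n=\ell_{a,c}$ and a scale $h=h_n$, put $N=\lceil h^{-(1-c)_+}\rceil$ and $B=h^{(c-1)_+/2}$. Put $w=2^{-n}$ if $a>0$, and $w=3Nh$ otherwise. The $n$th block is a plateau carrying $N$ bumps:

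$$g_n(x)=h^a\Big[T\Big(\frac xw\Big)+B\sum_{k=0}^{N-1}T\Big(\frac{x-w/3}h-k\Big)\Big].$$

Choose $h$ so small that $3Nh\le2^{-n}$, $\|g_n\|_{L^2}\le2^{-n}$, and, if $a>0$, $h^{a/2}\le4^{-n}$. Translate the blocks to nonoverlapping subintervals of $[0,1]$, and let $g$ be their sum.

By scaling, the bumps of block $n$ contribute to $[g^{[\omega]}]_{\mathbb T}^2$ an amount of order

$$h^{2a\omega}NB^2h^{1-4r}\asymp h^{2a\omega+c-4r}.$$

For the lower bound, integrate over pairs of points in the same bump. For the upper bound, use $[\sum F_k]^2\le2\sum[F_k]^2$ for disjointly supported functions. The plateau adds at most $Ch^{2a\omega}w^{1-4r}$. This is at most $C2^{-n}$ if $a>0$, and at most a constant times the contribution of the bumps otherwise.

By (3.3), condition (1.2) is thus equivalent to

$$\sum_nh_n^{(4+2a_n+c_n)(1-\nu\ell_n(q))}<\infty .$$

The series converges if $\nu\Lambda(q)<1$ and diverges if $\nu\Lambda(q)>1$. Hence $1+r_q=1/\Lambda(q)$. To obtain $\rho$, rescale $g$ so that $\|L_Kg\|_\infty\le M/2$, and add symmetric noise $\pm M/2$.

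*Part (b).* For $q_0>1$, apply (a) to $\Theta(q)=49/40+|q-q_0|/160$ and recall that $\theta_1=4/5$.

For $q_0=1$, take $g(x)=c/(x\log^2(x/2))\in L^1$ with $c$ small, and the same noise. Then $\theta_1=4/5$. Suppose $\theta_q\ge4/5$ for some $q>1$. Apply Lemma 3 with

$$\frac3{2+q}<\nu<1,\qquad I=[h,2h],\qquad G=g(h),\qquad t=G^{2-q}h^4 .$$

As $h\to0$, we have $E_t(I)^2\le2t^\nu=o(G^2h^5)$, and $g(hx)/G\to1/x$ uniformly on $[1,2]$. By (i), $\phi(U_t(hx)/G)$ is within $o(1)$ of an affine function on $[1,2]$. By (ii), applied to three short subintervals, it takes values arbitrarily close to those of $x^{1-q}$ at points arbitrarily close to $1$, $3/2$ and $2$. This is impossible, because $x^{1-q}$ is strictly convex. ∎

## 4. Comparison and discussion

The analysis in [1] uses no smoothness beyond $f_\rho\in\mathcal H_K$, and the minimax exponent of that class is $2/3$ for the present kernel. The exponent $4/5$ for total variation penalties on $f'$, which correspond to $q=1$, goes back to Mammen and van de Geer [11]. For $q=2$, optimal rates under linear source conditions are known [4,5], and Theorem 2(a) reproduces their exponent.

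For $1<q<2$, Proposition 2 gives higher order rates for every kernel satisfying Assumption 2. For instance, $\phi(g)\in L_K(L^2)$ implies $\mathcal D_q(\gamma)\le C\gamma^2$, and hence the rate $m^{-8/(8+p)}$. We are not aware of an earlier converse theorem for (1.1) with $1<q<2$, or of an earlier description of how the exponent can vary with $q$. There is no conflict with [6,7], which concern worst cases over classes and other kernels. An advantage of intermediate norms was observed for a different problem, interpolation in high-dimensional linear models, in [12].

The closest earlier results come from inverse problems. Converse theorems for linear regularization are given in [13]. Miller [14] characterizes the noise-free approximation rates of convex penalties by variational inequalities. For $\ell^q$ penalties on wavelet coefficients, he identifies the resulting sets as interpolation spaces, and condition (1.2) has the same scaling as those spaces. His identification requires the source set to be a vector space. Here the source set $\{g:\phi(g)\in L_K(L^2)\}$ is not one when $q<2$. Theorem 2 also handles random design, noise, projection and data-dependent tuning.

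Several tools are borrowed. Pairing the optimality condition with the error, as in Proposition 1, follows [15]. The function $\Psi$ is equivalent to the conjugate of a shifted N-function from $p$-Laplace theory [16]. Adaptive partitions of the kind used in Proposition 4 go back to [8]. The recursion (3.1) is a nonlinear form of the argument behind Marchaud's inequality.

Finally, some truncation in Theorem 1(a) is necessary. Take $f_\rho=c\sin\pi x$. Proposition 2 gives $\theta_2\ge8/9$. For $1<q<2$, the last argument of Section 3 applies with $\nu=7/4$ and $g(hx)/g(h)\to x$, and it gives $\theta_q\le7/8$. So the untruncated function $1/\theta_q$ need not be convex. We have not determined the possible graphs above the level $6/7$, and our converse is proved only under Assumption 1. Extending it to higher order kernels and several variables remains open.
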